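# Online Machine Speed Scaling with a Guarantee for Every Job

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal solution to the speed scaling problem assigns a speed to each job. We ask by what factor an online algorithm has to exceed these speeds if the comparison is made for every job separately. We consider $n$ jobs on $m$ identical machines with preemption and migration, and cost functions that are differentiable, strictly convex, superlinear and zero at zero speed. Let $\nu=\max\{4,n/m\}$. The best possible factor is $\Theta(\log\log\nu)$ for a common cost function, and also for job-dependent power functions with bounded exponents. For unrestricted job-dependent functions it is $\Theta(\log\nu)$, and on a single machine with known $n$ it is $\log_2 n\pm O(\log\log n)$. For the common function $s^\alpha$ with fixed $\alpha$, the optimal order is attained together with a constant competitive ratio for total energy.

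**Key words:** speed scaling, online algorithms, submodular constraints, job-dependent energy functions, parallel machine scheduling

**AMS subject classifications.** 90B35, 68W27, 90C27

## 1 Introduction

The algorithmic study of energy minimization under deadlines goes back to Yao et al. [13], who gave an exact offline algorithm and two online rules, Average Rate and Optimal Available. Informally, one has to choose speeds that are high enough to meet all deadlines and that consume little energy.

Shioura, Shakhlevich and Strusevich [12] treat the offline speed scaling problem (SSP) as separable convex minimization over a base polyhedron, which allows every job to have its own cost function. Their solution is a vector of processing times whose individual components have a meaning. For a common cost function it is a lexicographically optimal base [6], i.e., a max-min fair division of machine time relative to job volumes. In general, it tells the owner of each job how much energy that job ought to consume. This suggests a question: *can an online algorithm approximate this vector in every component?*

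The known online guarantees concern aggregate quantities. For the cost function $s^\alpha$, Optimal Available is $\alpha^\alpha$-competitive for total energy on a single machine [3] and on parallel machines [1]. Better single-machine ratios appear in [2, 3], and [3] obtains the optimal ratio $e$ for the maximum speed.

Such guarantees do not protect a particular job. Take a job of volume 1 with window $[0,2)$ and a job of volume $W\ge1$ with window $[1,2)$. The optimal speed of the first job is 1, but both rules of [13] process half of it at speed $W+1/2$. Work on fair online load balancing [4, 8] is closer in spirit, but it compares prefix sums of sorted vectors, so the identity of a job is lost. We are not aware of earlier results on the question above.

Formally, the jobs of a set $N$ are processed on $m\ge1$ identical machines. Job $j$ has a volume $w_j>0$, a window $[r_j,d_j)$ of length $L_j$, and a speed cost function $f_j$, all revealed at time $r_j$. Preemption and migration are allowed, but no job runs on two machines at once. Throughout, cost functions are *admissible*: differentiable and strictly convex, with $f(0)=0$ and $f(s)/s\to\infty$ as $s\to\infty$. Every offline optimum then runs job $j$ at the same constant speed $s_j^*$, for time $p_j^*=w_j/s_j^*$.

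An online algorithm is *$C$-competitive job by job* if it meets all deadlines and never runs any job $j$ faster than $Cs_j^*$. For the function $s^\alpha$, each job then consumes at most $C^{\alpha-1}$ times its own offline energy. Let $C^*(\mathcal F,m,n)$ be the infimum of the values $C$ achievable on instances with at most $n$ jobs and functions from a family $\mathcal F$. We write $\nu=\max\{4,n/m\}$ and $\log=\log_2$. Our results are as follows.

| Family $\mathcal F$ | Machines | $C^*(\mathcal F,m,n)$ | Theorems |
|---|---|---|---|
| any one admissible function | any $m$ | $\Theta(\log\log\nu)$ | 2, 4 |
| $as^\alpha$ with $a>0$, $1<\alpha\le\gamma$, $\gamma$ fixed | any $m$ | $\Theta(\log\log\nu)$ | 2, 4 |
| all admissible functions | any $m$ | $\Theta(\log\nu)$ | 1, 5 |
| all admissible functions | $m=1$ | $\log n\pm O(\log\log n)$ | 3, 5 |

Thus unrestricted job dependence, which does not slow down the single-machine algorithm of [12], makes the online ratio exponentially worse. The algorithms for the first three rows share one rule and do not need to know $n$. All lower bounds also hold for randomized algorithms.

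Some ingredients have precedents. Running at a multiple of a speed computed from the jobs seen so far is the approach of [3], and dyadic rounding of windows is standard. Our lower bounds use nested instances that may stop at any moment. They are related in spirit to the constructions in [5, 10], which show that no constant speed-up gives optimal total profit in overloaded systems.

Section 2 collects the required properties of the offline optimum. Section 3 reduces the online problem to a load bound. Sections 4 and 5 treat parallel machines and a single machine, and Section 6 gives the lower bounds. The Appendix deals with total energy.

## 2 Submodular Properties of the Offline Optimum

For $X\subseteq N$, let $\eta(X,y)$ be the number of jobs of $X$ whose windows contain $y$, and put

$$\varphi(X)=\int\min\{m,\eta(X,y)\}\,dy .$$

Write $p(X)=\sum_{j\in X}p_j$. We use the following facts [9, 12]. The function $\varphi$ is a polymatroid rank function. Processing times $p\ge0$ admit a feasible schedule if and only if $p(X)\le\varphi(X)$ for all $X$. For $m=1$, it suffices that the jobs with windows inside any interval need no more time than its length, and the earliest-deadline-first (EDF) rule then meets all deadlines. A set $X$ is *tight* if $p(X)=\varphi(X)$.

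The SSP is to minimize $\sum_j h_j(p_j)$ over feasible $p$, where $h_j(p)=pf_j(w_j/p)$. We have $-h_j'(p)=\pi_j(w_j/p)$, where

$$\pi_j(s)=sf_j'(s)-f_j(s)$$

is positive and strictly increasing for $s>0$. Hence $h_j$ is strictly decreasing and strictly convex. It is also unbounded near zero, so the optimal vector is unique and positive. We call $\pi_j(w_j/p_j)$ the *price* of job $j$. The next two lemmas are standard; see [7], and [11] for a fair division counterpart of the second.

**Lemma 1** *A positive feasible vector $p$ is optimal if and only if, for every $\lambda\ge0$, the set $H_\lambda$ of jobs with price above $\lambda$ is tight.*

**Proof:** Let $\lambda_j$ be the prices. By convexity, $p$ is optimal if and only if it maximizes $\sum_j\lambda_jx_j=\int_0^\infty x(H_\lambda)\,d\lambda$ over feasible $x$. This is at most $\int_0^\infty\varphi(H_\lambda)\,d\lambda$. The bound is attained, since the greedy algorithm makes all sets of a chain tight. ∎

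**Lemma 2** *Adding jobs does not increase the optimal processing time of any job.*

**Proof:** Let $p$ and $p'$ be optimal before and after the addition, and suppose $p'_j>p_j$. Let $\lambda$ be the price of $j$ under $p'$. Let $H$ and $H'$ be the sets of jobs with price above $\lambda$ under $p$ and $p'$, respectively. Then $j\in H\setminus H'$, and $p_i<p_i'$ for all $i\in H\setminus H'$. But tightness and submodularity give

$$p(H\setminus H')\ge\varphi(H)-\varphi(H\cap H')\ge\varphi(H\cup H')-\varphi(H')\ge p'(H\setminus H'),$$

a contradiction. ∎

Fix an optimal schedule $S(t)$ for the jobs with $r_j\le t$, changing it only at release dates. We take it to consist of finitely many intervals of the form $[a,b)$. It is an offline schedule and may use time before $t$.

For $t\ge r_j$, the processing time $p_j(t)$ of job $j$ in $S(t)$ is called its *share*. Shares can be computed at time $t$, e.g., by the decomposition algorithm used in [12]. By Lemma 2, $p_j(t)$ is non-increasing in $t$ and is at least $p_j^*$.

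## 3 Reduction of the Online Problem to a Load Bound

A *checkpoint* is a pair $(t,\ell)$, where $\ell=2^i$ for some $i\in\mathbb Z$ and $t$ is an integer multiple of $\ell$. The intervals $[t,t+\ell)$ are called *dyadic*. The rule below postpones fixing the speed of a job until the waiting shares become large compared with the time that remains.

**Algorithm Wait**

A job is *waiting* from its release until it is *committed*. For each checkpoint $(t,\ell)$, do the following at time $t$.

**Step 1.** Let $Z$ be the set of waiting jobs with $t+\ell<d_j\le t+2\ell$.

**Step 2.** Commit each $j\in Z$ with $p_j(t)>24\ell$ and remove it from $Z$.

**Step 3.** If $\sum_{j\in Z}p_j(t)>24m\ell$, commit all jobs of $Z$. They form a *batch*.

**Step 4.** For each job just committed, set $t_j=t$, $\ell_j=\ell$, $q_j=p_j(t)$ and $I_j=[t,t+\ell)$.

For each job $j$ and each $\ell$, exactly one checkpoint satisfies the condition on $d_j$ in Step 1. Its time $c_j(\ell)$ lies in $[d_j-2\ell,d_j-\ell)$, so it increases strictly to $d_j$ as $\ell$ decreases. Since $p_j(t)\ge p_j^*>0$, every job is committed after finitely many checkpoints, and $I_j$ lies in its window.

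For a dyadic interval $I=[a,a+\ell)$, define

$$N(I)=\{j\mid I_j\subseteq I\},\qquad I^+=[a-4\ell,a+2\ell).$$

**Lemma 3** *(i) Each job satisfies $q_j\le48\ell_j$, and the jobs committed at one checkpoint $(t,\ell)$ satisfy $\sum q_j\le52m\ell$.*

*(ii) The jobs of $N(I)$ whose windows are not contained in $I^+$ satisfy $\sum q_j\le96m|I|$.*

**Proof:** Jobs left waiting at a checkpoint $(t',2\ell)$ have shares of at most $48\ell$ each and at most $48m\ell$ in total.

(i) The jobs committed at $(t,\ell)$ have a common value $t'=c_j(2\ell)<t$. Those with $r_j\le t'$ were left waiting at $(t',2\ell)$. The others have windows inside $[t',t'+4\ell)$, so their shares are at most $4\ell$ each and $4m\ell$ in total.

(ii) For $j\in N(I)$ we have $a<d_j\le a+2\ell$. Hence $c_j(2\ell)$ lies in $(a-4\ell,a)$ and takes at most two values. A job with $r_j<a-4\ell$ was left waiting at one of these checkpoints. ∎

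**Lemma 4** *Suppose that each job has a dyadic interval $A_j$ and a processing time $x_j\le|A_j|/2$, both known when $A_j$ starts. Suppose also that $\sum_{A_j\subseteq I}x_j\le m|I|/2$ for every dyadic $I$. Then all jobs can be completed online within their intervals.*

**Proof:** Among the unfinished jobs whose intervals contain the current time, run up to $m$, preferring shorter intervals. Whenever $j$ is unfinished and not running during $A_j$, all machines process jobs with $A_i\subseteq A_j$. This lasts for at most $|A_j|/2$. ∎

**Lemma 5** *Let $\Gamma(n)\ge1$ be non-decreasing. Suppose that on all instances with $m$ machines, at most $n$ jobs and functions from $\mathcal F$, Algorithm Wait satisfies*

$$q(N(I))\le\Gamma(n)\,m|I|\quad\text{for every dyadic } I.\tag{1}$$

*Then some online algorithm that does not know $n$ is $1000\,\Gamma(n)$-competitive job by job on these instances.*

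**Proof:** Let $n(t)$ be the number of jobs released by time $t$, and let $G(t)$ be $\Gamma(n(t))$ rounded up to a power of two. Give job $j$ the interval $I_j$ and the time

$$x_j=\frac{q_j}{500\,G(t_j)}.\tag{2}$$

Its speed $w_j/x_j$ is at most $1000\,\Gamma(n)s_j^*$, and $x_j\le\ell_j/2$ by Lemma 3. It remains to verify the second condition of Lemma 4.

Fix a dyadic $I$. For $i\ge0$, let $U_i$ be the subinterval of $I$ on which $G=2^i$. If $U_i$ is nonempty, let $\ell$ be the largest power of two not exceeding $|U_i|$, and consider the jobs of $N(I)$ with $t_j\in U_i$.

For those with $\ell_j\le\ell$, the intervals $I_j$ lie in at most three dyadic intervals of length $\ell$. Apply (1) to the instance of jobs released before the end of $U_i$, on which the same commitments are made up to that time. This bounds their total $q_j$ by $3\cdot2^im|U_i|$.

For each larger power of two, $U_i$ contains at most one checkpoint. By Lemma 3(i), the remaining jobs therefore contribute at most $104m|I|$. Hence

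$$x(N(I))\le\frac m{500}\sum_{i\ge0}\bigl(3|U_i|+104\cdot2^{-i}|I|\bigr)\le\frac{m|I|}2 .\qquad∎$$

A logarithmic load bound follows at once. The jobs of $N(I)$ with $q_j\le|I|/\nu$ contribute at most $m|I|$. The others have $|I|/(48\nu)<\ell_j\le|I|$, and each of these $O(\log\nu)$ values of $\ell_j$ contributes at most $52m|I|$. This proves the following statement.

**Theorem 1** *For arbitrary admissible job-dependent functions on $m$ machines, there is an online algorithm that is $O(\log\nu)$-competitive job by job without knowing $n$.*

## 4 Regular Cost Functions on Parallel Machines

Let $\gamma$ be a positive integer. A family $\mathcal F$ is *$\gamma$-regular* if there is a non-decreasing integer-valued function $K$ of the price with the following properties. For each $f\in\mathcal F$ with price function $\pi$, and all $0<s\le s'$,

$$K(\pi(s'))=K(\pi(s))\ \Rightarrow\ s'\le2s,\qquad s'\le2s\ \Rightarrow\ K(\pi(s'))\le K(\pi(s))+\gamma .\tag{3}$$

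A single admissible function is 1-regular: take $K(\pi(s))=\lfloor\log s\rfloor$. The family of functions $as^\alpha$ with $a>0$ and $1<\alpha\le\gamma$ is $\gamma$-regular: take $K(\lambda)=\lfloor\log\lambda\rfloor$.

We show that for regular families the load of Algorithm Wait is doubly logarithmic, for any $m\ge1$. Each $q_j$ is charged to time that job $j$ occupies in a suitable offline schedule. We then prove that, apart from a negligible set of jobs, few jobs are charged to any one instant.

The *level* of job $j$ at time $t\ge r_j$ is $k_j(t)=K(\pi_j(w_j/p_j(t)))$. It is non-decreasing in $t$. Put $\bar k_j=k_j(t_j)$.

The *threshold* $\kappa(t,y)$ is the $m$-th largest level at time $t$ among the jobs released by $t$ whose windows contain $y$. It is $-\infty$ if there are fewer than $m$ such jobs. It has three properties.

- **(T1)** $\kappa(t,y)$ is non-decreasing in $t$. For fixed $t$, it is non-increasing in $y$ on $[t,\infty)$.
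- **(T2)** Fewer than $m$ jobs released by $t$ have $y$ in their window and $k_j(t)>\kappa(t,y)$.
- **(T3)** If $S(t)$ processes job $j$ at time $y$, then $\kappa(t,y)\le k_j(t)$.

The first two follow from the definition. For (T3), Lemma 1 shows that the set $H$ of jobs with level above $k_j(t)$ is tight. It therefore occupies exactly $\min\{m,\eta(H,y)\}$ machines at time $y$, which forces $\eta(H,y)<m$.

For each level $k$ attained by job $j$, let $\tau_j^k$ be the last release date at which $j$ has level $k$. Let $Y_j^k$ be the set of times at which $S(\tau_j^k)$ processes $j$, and let $|Y_j^k|$ be its measure.

**Lemma 6** *(i) If $k_j(t)=k$, then $p_j(t)/2\le|Y_j^k|\le p_j(t)$, and $\kappa(t,y)\le k$ for all $y\in Y_j^k$.*

*(ii) For all $k$ and $y$, at most $2m$ jobs have $y\in Y_j^k$.*

**Proof:** The last release date not exceeding $t$ is at most $\tau_j^k$. Thus (i) follows from Lemma 2, (3), (T1) and (T3).

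For (ii), let $\tau$ be the largest $\tau_j^k$ among the jobs in question. Those with $\tau_j^k=\tau$ all run at time $y$ in $S(\tau)$. So there are at most $m$ of them, and $\kappa(\tau,y)\le k$. The others have level above $k$ at time $\tau$, and (T2) applies. ∎

Write $Y_j=Y_j^{\bar k_j}$, and let $P_j=Y_j\cap(-\infty,t_j)$ be its part before the commitment of $j$.

**Lemma 7** *Fix times $y,\tau$ and an integer $D\ge0$. At most $m(2D+3)$ jobs satisfy $y\in Y_j$, $r_j\le\tau\le t_j$ and $k_j(\tau)\ge\bar k_j-D$.*

**Proof:** Fewer than $m$ of them have $k_j(\tau)>\kappa(\tau,y)$. For the others,

$$\kappa(\tau,y)\le\kappa(t_j,y)\le\bar k_j\le k_j(\tau)+D\le\kappa(\tau,y)+D .$$

Apply Lemma 6(ii) to each of the $D+1$ possible values of $\bar k_j$. ∎

**Lemma 8** *For every dyadic $I$, we have $q(N(I))\le4\sum_{j\in N(I)}|P_j|$.*

**Proof:** A job committed in Step 2 has $|P_j|\ge q_j/2-2\ell_j\ge q_j/4$. Now take a batch $Z$ committed at $(t,\ell)$. By Lemma 7 with $\tau=t$ and $D=0$, each point lies in at most $3m$ of the sets $Y_j$, $j\in Z$. Hence

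$$\sum_{j\in Z}|P_j|\ge q(Z)/2-6m\ell\ge q(Z)/4 .$$

Finally, each batch is either contained in $N(I)$ or disjoint from it. ∎

Fix a dyadic $I$ and set

$$T=|I^+|,\qquad\sigma=\lceil\log\nu\rceil,\qquad B=\gamma\sigma,\qquad R=\gamma\sigma^3,\qquad D=\gamma\lceil\log R\rceil .$$

Let $X$ consist of the jobs of $N(I)$ with windows in $I^+$ and $q_j>T/\nu$. By Lemma 3(ii),

$$q(N(I)\setminus X)\le96m|I|+mT=O(mT).\tag{4}$$

A job $j\in X$ has $p_j(r_j)\le T<\nu q_j$, so (3) gives

$$\bar k_j-B\le k_j(t)\le\bar k_j,\qquad r_j\le t\le t_j.\tag{5}$$

Call $j$ *settled* at time $t\ge r_j$ if $p_j(t)\le Rq_j$. A settled job stays settled. If $j$ is settled at $\tau\le t_j$, then $k_j(\tau)\ge\bar k_j-D$, as Lemma 7 requires.

A *cell* is an interval $(g-\delta,g]$ that meets $I^+$, where $\delta$ is a power of two in $(T/(8\nu),T/4]$ and $g$ is a multiple of $\delta$. There are $O(\sigma)$ cell lengths, and the total length of all cells is $O(\sigma T)$.

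For $j\in X$, let $\delta_j$ be the power of two with $4\delta_j\le L_j<8\delta_j$. The *cell of $j$* is the cell $(g_j-\delta_j,g_j]$ containing $r_j$. We have

$$g_j+3\delta_j<d_j<r_j+8\delta_j,\qquad g_j\le t_j.\tag{6}$$

To see the last inequality, suppose $t_j<g_j$. Then $2\ell_j\ge d_j-t_j>3\delta_j$, so $t_j$ is a multiple of $\delta_j$ lying in $[r_j,g_j)$, which is impossible.

The *special levels* of a cell $(g-\delta,g]$ are $\kappa(g-\delta,g)$ and the values $\kappa(g,g+8\delta')$ for all cell lengths $\delta'$. There are $O(\sigma)$ of them. A job $j\in X$ is *exceptional* if at least one of the following holds.

- **(E1)** It is not settled at $g_j$.
- **(E2)** For some cell $(g-\delta,g]$ containing $r_j$, it is not settled at $g$, and $S(g)$ processes it entirely before $g$.
- **(E3)** It is not settled at $r_j$, and $k_j(r_j)$ is within $2B$ of a special level of its own cell.

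**Lemma 9** *The exceptional jobs satisfy $\sum q_j=O(mT)$.*

**Proof:** Fix a cell $J=(g-\delta,g]$. The jobs whose own cell is $J$ have windows in a common interval of length $9\delta$. Their shares at time $g$ total at most $9m\delta$, so those of type (E1) contribute at most $9m\delta/R$.

The jobs that satisfy (E2) with the cell $J$ are processed by $S(g)$ inside $J$. They contribute at most $m\delta/R$.

For a fixed level $k$, consider the jobs with own cell $J$ and $k_j(r_j)=k$. Lemma 6 gives $\sum p_j(r_j)\le2\sum|Y_j^k|\le36m\delta$. Only $O(\sigma B)$ levels occur in (E3), so this type contributes $O(\sigma Bm\delta/R)$.

The sum over all cells is $O(\sigma^2BmT/R)=O(mT)$. ∎

**Lemma 10** *Each time $y$ belongs to $P_j$ for only $O(mD)$ non-exceptional jobs $j\in X$.*

**Proof:** Put $\theta=\kappa(y,y)$. Among the jobs in question, $O(mD)$ are settled at $y$, by Lemma 7 with $\tau=y$. Fewer than $m$ have $k_j(y)>\theta$. Let $Z$ be the set of the remaining jobs, and assume that it is nonempty.

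For $j\in Z$ we have $k_j(y)\le\theta\le\kappa(t_j,y)\le\bar k_j$. Together with (5), this gives

$$|k_j(t)-\theta|\le B,\qquad r_j\le t\le t_j.\tag{7}$$

Such a job is not settled at $y$, but it is settled at $g_j$ because (E1) fails. Hence $r_j\le y<g_j$, and the cell of $j$ contains $y$. Jobs of $Z$ with equal $\delta_j$ therefore have equal $g_j$. By (6) and Lemma 7 with $\tau=g_j$,

$$\text{each value of }\delta_j\text{ is taken by }O(mD)\text{ jobs of }Z.\tag{8}$$

Choose $i\in Z$ with the shortest cell $J=(g-\delta,g]$. The cells containing $y$ are nested, so $r_j\le g\le g_j\le t_j$ for all $j\in Z$. Job $i$ is not settled at $r_i$ and does not satisfy (E3). By (7), it follows that

$$\text{every special level of }J\text{ differs from }\theta\text{ by more than }B.\tag{9}$$

We split $Z$ into three parts.

First, consider the jobs with $r_j\le g-\delta$. By (T1), $\kappa(g-\delta,g)\le\kappa(g-\delta,y)\le\theta$. Then (9) and (7) yield

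$$\kappa(g-\delta,g)<\theta-B\le k_j(g-\delta).$$

Their windows contain $g$, so by (T2) there are fewer than $m$ of them.

Second, the jobs settled at $g$ number $O(mD)$, by Lemma 7 with $\tau=g$.

Third, let $Z'$ be the rest. A job $j\in Z'$ has $r_j\in J$ and is not settled at $g$. Since (E2) fails, $S(g)$ processes it at some time $z\ge g$, and $z<g+8\delta_j$ by (6). Properties (T1) and (T3) give

$$\kappa(g,g+8\delta_j)\le\kappa(g,z)\le k_j(g)\le\theta+B .$$

Let $\delta'$ be the smallest $\delta_j$ over $Z'$. The value $\kappa(g,g+8\delta')$ is special, so by (9) it is less than $\theta-B$.

Any $j\in Z'$ with $\delta_j\ge4\delta'$ has $d_j>g+12\delta'$, so its window contains $g+8\delta'$. It also has $k_j(g)\ge\theta-B$. By (T2), there are fewer than $m$ such jobs. All other jobs of $Z'$ have $\delta_j\in\{\delta',2\delta'\}$, and (8) applies. ∎

Integrating Lemma 10 over $I^+$ bounds $\sum|P_j|$ over the non-exceptional jobs of $X$ by $O(mDT)$. For all other jobs of $N(I)$ we use $|P_j|\le q_j$, together with (4) and Lemma 9. Since $T=6|I|$, Lemma 8 establishes (1) with $\Gamma(n)=O(D)$. Lemma 5 now gives the main upper bound.

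**Theorem 2** *For every $\gamma$-regular family of admissible functions on $m$ machines, there is an online algorithm that is $O(\gamma\log(\gamma\log\nu))$-competitive job by job without knowing $n$. In particular, the ratio is $O(\log\log\nu)$ for a common function, and for power functions with bounded exponents.*

## 5 Arbitrary Cost Functions on a Single Machine

On a single machine, a different rule achieves the best leading constant. It uses an upper bound $n$ on the number of jobs. Define

$$\varepsilon=\frac1{\lceil\log n\rceil+2},\qquad A=\ln(4(1-\varepsilon)),\qquad C=1+\frac{2(1+\varepsilon)\bigl(1+\ln(2n/\varepsilon)\bigr)}{A}.$$

Let $M_j(t)=\max\{t-r_j,d_j-t\}$. Direct integration gives $\int_{r_j}^{d_j-\varepsilon L_j}dt/M_j(t)=A$.

**Algorithm Spread**

**Step 1.** For each job $j$, divide $[r_j,d_j-\varepsilon L_j]$ into intervals of length $\varepsilon^2L_j$.

**Step 2.** For each such interval $[u,v]$, put $\beta=A^{-1}\int_u^vdt/M_j(t)$. At time $v$, issue a portion of job $j$ with volume $\beta w_j$, processing time $\beta p_j(v)/C$ and deadline $d_j$.

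**Step 3.** Process the issued portions by the EDF rule.

The portions make up the whole job, and each runs at speed $Cw_j/p_j(v)\le Cs_j^*$.

**Lemma 11** *Algorithm Spread meets all deadlines.*

**Proof:** Fix $a<b$ and put $T=b-a$. We show that the portions issued at or after $a$ with deadlines at most $b$ need time at most $T$.

Such a portion satisfies $\varepsilon L_j\le d_j-v\le T$, and hence $u\ge a-\varepsilon T$. Jobs with $L_j\le T/n$ contribute at most $T/C$ in total. For the other jobs, $M_j(t)$ lies between $M'=T/(2n)$ and $M''=T/\varepsilon$ throughout the window.

Fix $t$, and consider those of the latter jobs whose windows contain $t$. The ones with $M_j(t)\le M$ have windows in $[t-M,t+M]$, so their shares total at most $2M$. Therefore

$$\sum_j\frac{p_j(t)}{M_j(t)}=\sum_jp_j(t)\Bigl(\frac1{M''}+\int_{M_j(t)}^{M''}\frac{dM}{M^2}\Bigr)\le2+2\ln\frac{2n}\varepsilon .$$

Since $p_j(v)\le p_j(t)$ on $[u,v]$, integration over $[a-\varepsilon T,b]$ bounds the total time by

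$$\frac TC+\frac{(1+\varepsilon)T}{CA}\Bigl(2+2\ln\frac{2n}\varepsilon\Bigr)=T.\qquad∎$$

**Theorem 3** *For arbitrary admissible job-dependent functions on a single machine, with $n$ known, Algorithm Spread is $(\log n+O(\log\log n))$-competitive job by job.*

## 6 Lower Bounds

Let $\hat p_j$ be the optimal processing time of job $j$ in the instance formed by the jobs released strictly before $d_j$.

**Lemma 12** *Take a single-machine instance with at most $n/m$ jobs, functions from $\mathcal F$ and windows in $[0,T)$. Then $C^*(\mathcal F,m,n)\ge\sum_j\hat p_j/T$.*

**Proof:** Use $m$ machines and replace each job by $m$ copies. By Lemma 1, every copy of $j$ has the same value $\hat p_j$ as the original. Before time $d_j$, an online algorithm cannot distinguish this instance from the one in which nothing is released from $d_j$ onwards. If it is $C$-competitive job by job, it must therefore spend time at least $\hat p_j/C$ on each copy of $j$. The total machine time is $mT$. ∎

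**Remark 1** The argument also covers randomized algorithms that only promise expected energy at most $h_j(p_j^*/C)$ for each job $j$. A job processed for total time $\tau$ consumes at least $h_j(\tau)$. Since $h_j$ is convex and strictly decreasing, the promise implies $\mathbb E[\tau]\ge p_j^*/C$.

We start with a common function, for which prices are ordered in the same way as speeds. Fix an integer $k\ge1$, and put $a_{-1}=0$ and $a_i=2^{i-k}$ for $0\le i\le k$. We define instances $G_h$ on $[0,1)$. Instance $G_0$ is one job with volume 1 and window $[0,1)$. Instance $G_h$ consists of

- *main jobs* $i=0,\dots,k$, with window $[0,a_i)$ and volume $a_i-a_{i-1}$;
- for $i=1,\dots,k$, a copy of $G_{h-1}$ mapped affinely onto $[a_{i-1},a_i)$, with volumes multiplied by $2^k(a_i-a_{i-1})$.

Taken on its own, such a copy has optimal speeds $2^k$ times those of $G_{h-1}$.

**Lemma 13** *The sum $\Lambda_h=\sum_j\hat p_j$ for $G_h$ equals $1+\frac k2\bigl(1-(1-2^{-k})^h\bigr)$.*

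**Proof:** For $t\in(0,1]$, we find the optimum for the jobs released before $t$. We also show by induction on $h$ that it fills $[0,1)$ and has all speeds at least 1. This is clear for $h=0$.

Let $h\ge1$ and $a_{i-1}<t\le a_i$, so that copies $1,\dots,i$ have started. Consider the following schedule.

- The released part of each started copy is scheduled optimally on its own interval. Its speeds are at least $2^k$.
- Main jobs $0,\dots,i$, of total volume $a_i$, fill $[0,a_0)$ at speed $2^i$.
- Each main job $l>i$ fills $[a_{l-1},a_l)$ at speed 1.

Take the set of jobs with speed above $\rho$. For $\rho\ge2^i$, it is a union of tight sets of copies on disjoint intervals. For $1\le\rho<2^i$, it fills $[0,a_i)$, which contains its windows. For $\rho<1$, it fills $[0,1)$. In each case it is tight, so the schedule is optimal by Lemma 1.

Taking $t=a_i$ gives $\hat p_0=2^{-k}$, and $\hat p_i=2^{-k-1}$ for each main job $i\ge1$. Copy $i$ contributes $(a_i-a_{i-1})\Lambda_{h-1}$. Thus

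$$\Lambda_h=2^{-k}(1+k/2)+(1-2^{-k})\Lambda_{h-1},\qquad\Lambda_0=1,$$

and the formula follows. ∎

For $h=2^k$ we obtain $\Lambda_h\ge1+k/4$, while $G_h$ has at most $(2k+1)^h$ jobs. The largest $k$ with $(2k+1)^{2^k}\le n/m$ is $(1-o(1))\log\log\nu$ as $\nu\to\infty$. Since $C^*\ge1$ always holds, Lemma 12 gives the following.

**Theorem 4** *For every nonempty family $\mathcal F$ of admissible functions, $C^*(\mathcal F,m,n)=\Omega(\log\log\nu)$.*

Job-dependent exponents allow a job to displace, almost completely, all jobs with earlier deadlines.

**Lemma 14** *Let windows and numbers $x_j>0$ be given. Suppose that for every $t$, the jobs with $r_j<t\le d_j$ can be scheduled on one machine with processing times $x_j$. Then for every $\zeta\in(0,1)$ there are volumes and admissible power functions for which $\hat p_j\ge(1-\zeta)x_j$ for all $j$.*

**Proof:** Number the jobs $1,2,\dots$ by non-decreasing deadlines. Choose $M\ge2$ with $(1-\zeta)^M\sum_ix_i\le\zeta\min_ix_i$. Set $w_j=x_j$, $\alpha_j=M^j$ and $f_j(s)=s^{\alpha_j}/(\alpha_j-1)$, so that $\pi_j(s)=s^{\alpha_j}$.

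Let $p$ be optimal for the jobs released before $d_j$, and suppose $p_j<(1-\zeta)x_j$. The set $H$ of jobs with price at least that of $j$ is tight. Each $i\in H$ satisfies $(x_i/p_i)^{\alpha_i}>(1-\zeta)^{-\alpha_j}$. Hence $p_i<x_i$ if $i>j$, and $p_i<(1-\zeta)^Mx_i$ if $i<j$.

It follows that $p(H)<x(H')$, where $H'=\{i\in H\mid i\ge j\}$. Every $i\in H'$ has $r_i<d_j\le d_i$, so $x(H')\le\varphi(H')\le\varphi(H)$. This contradicts tightness. ∎

To apply the lemma, let $T\ge2$ and $1/\varepsilon\ge2$ be powers of two, and put $c=1/(\ln2+2\varepsilon)$. Equip the intervals $[r,r+L)\subseteq[0,T)$ with $L\ge1$ with the measure $c\,dr\,dL/L$. The total mass is at least $cT(\ln T-1)$.

Round each interval with $2^i\le L<2^{i+1}$ outwards to multiples of $\varepsilon2^i$. Create one job for each resulting window that receives positive mass, and let $x_j$ be that mass. For a given $i$ there are at most $T/(\varepsilon2^i)$ left ends and at most $4/\varepsilon$ lengths. So there are at most $8T/\varepsilon^2$ jobs, all with windows in $[0,T)$.

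We check the hypothesis of Lemma 14. Consider the jobs with $r_j<t\le d_j$ and windows in $[t-a,t+b]$, where $a,b\ge0$. They arise from intervals in $[t-a,t+b]$ at distance at most $\varepsilon L$ from $t$. The intervals containing $t$ have mass at most

$$c\int_0^a\!\!\int_0^b\frac{dv\,du}{u+v}=c\bigl((a+b)\ln(a+b)-a\ln a-b\ln b\bigr)\le c(a+b)\ln2 .$$

For each $L\le a+b$, the left ends of the other intervals form a set of measure at most $2\varepsilon L$. Their mass is therefore at most $2c\varepsilon(a+b)$. The total is at most $a+b$, as required.

Lemmas 12 and 14 now give $C^*\ge c(\ln T-1)$ whenever $8T/\varepsilon^2\le n/m$. For large $\nu$, choose $1/\varepsilon$ between $\log\nu$ and $2\log\nu$, and take $T$ as large as possible. We obtain the following.

**Theorem 5** *If $\mathcal F$ contains the functions $s^\alpha/(\alpha-1)$ for all $\alpha\ge2$, then $C^*(\mathcal F,m,n)\ge\log\nu-O(\log\log\nu)$.*

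## 7 Conclusions

We have determined how well the optimal vector of the SSP can be approximated online in every component. No constant factor is possible. The best factor is doubly logarithmic for a common cost function and logarithmic for unrestricted job-dependent functions. One commitment rule attains both orders on any number of identical machines.

We have not optimized the constants in Sections 3 and 4. The leading constant for a common function remains open, as does the exact dependence on $\gamma$.

## Appendix: Combining the Guarantee with Competitive Total Energy

Let all jobs have the function $s^\alpha$, $\alpha>1$, and let $E^*$ be the optimal total energy. We use the result of [1] that Optimal Available is $\alpha^\alpha$-competitive for total energy on $m$ machines with migration.

**Theorem 6** *For the common function $s^\alpha$ on $m$ machines, there is an online algorithm that is $O(\log\log\nu)$-competitive job by job and consumes total energy at most $\alpha^{\alpha+1}2^{14(\alpha-1)}E^*$.*

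**Proof:** Form an auxiliary instance by replacing the window of each job with the first half of $I_j$. Algorithm Wait reveals this instance online. We mark its rank function and optimal quantities by a tilde, and first bound its optimal energy $\tilde E$.

Take the level of speed $s$ to be $\lfloor\log s\rfloor$. By Lemmas 3(ii) and 6, the jobs of $N(I)$ with a given value of $\bar k_j$ satisfy

$$\sum q_j\le96m|I|+4m|I^+|=120m|I| .$$

Since $w_j<2^{\bar k_j+1}q_j$, the jobs of $N(I)$ with $\bar k_j\le k$ have total volume at most $480\cdot2^km|I|$. If a half of $I_j$ lies in a dyadic $I$, then $I_j$ lies in the dyadic interval of length $2|I|$ containing $I$. Lemmas 3(i) and 4 therefore show that the jobs with $\bar k_j\le k$ fit into their auxiliary windows at speed $2^{k+11}$.

Given $\rho>0$, choose $k$ with $2^{k+11}\le\rho<2^{k+12}$. The set $H=\{j\mid\tilde s_j>\rho\}$ is tight, and its jobs with $\bar k_j\le k$ have volume at most $\rho\tilde\varphi(H)$. Every job with $\bar k_j>k$ has $s_j^*\ge2^{k+1}>2^{-11}\rho$. Hence

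$$\sum_j\tilde p_j\max\{\tilde s_j-\rho,0\}=w(H)-\rho\tilde\varphi(H)\le\sum_{j:\ 2^{11}s_j^*>\rho}w_j .$$

Multiplying by $\alpha(\alpha-1)\rho^{\alpha-2}$ and integrating over $\rho>0$ gives $\tilde E\le\alpha2^{11(\alpha-1)}E^*$.

Now simulate Optimal Available on the auxiliary instance. Let $z_j$ be the time it gives to job $j$, which is known at the midpoint of $I_j$. Process $j$ in the second half of $I_j$, at constant speed, for time $(x_j+z_j)/8$, where $x_j$ is given by (2) with the load bound of Section 4.

These times are at most $\ell_j/8$. Since $x(N(I))\le m|I|/2$ and $z(N(I))\le m|I|$ for every dyadic $I$, the jobs whose second halves lie in $I$ need time at most $3m|I|/8$. Thus Lemma 4 applies.

Every speed is at most 8 times the speed used in Theorem 2. By convexity, the total energy is at most $8^{\alpha-1}$ times that of the simulation, which is at most $\alpha^\alpha\tilde E$. ∎

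## References

[1] S. Albers, A. Antoniadis and G. Greiner, *On multi-processor speed scaling with migration*, J. Comput. System Sci., 81 (2015), pp. 1194–1209.

[2] N. Bansal, H.-L. Chan, D. Katz and K. Pruhs, *Improved bounds for speed scaling in devices obeying the cube-root rule*, Theory Comput., 8 (2012), pp. 209–229.

[3] N. Bansal, T. Kimbrel and K. Pruhs, *Speed scaling to manage energy and temperature*, J. ACM, 54 (2007), Article 3.

[4] N. Buchbinder and J. Naor, *Fair online load balancing*, in Proceedings of the 18th ACM Symposium on Parallelism in Algorithms and Architectures, 2006.

[5] M. Chrobak, L. Epstein, J. Noga, J. Sgall, R. van Stee, T. Tichý and N. Vakhania, *Preemptive scheduling in overloaded systems*, J. Comput. System Sci., 67 (2003), pp. 183–197.

[6] S. Fujishige, *Lexicographically optimal base of a polymatroid with respect to a weight vector*, Math. Oper. Res., 5 (1980), pp. 186–196.

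[7] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, Amsterdam, 2005.

[8] A. Goel, A. Meyerson and S. Plotkin, *Approximate majorization and fair online load balancing*, ACM Trans. Algorithms, 1 (2005), pp. 338–349.

[9] W. Horn, *Some simple scheduling algorithms*, Naval Res. Logist. Quart., 21 (1974), pp. 177–185.

[10] J. Jeżabek, *Increasing machine speed in on-line scheduling of weighted unit-length jobs in slotted time*, in Proceedings of SOFSEM 2009, LNCS 5404, Springer, Berlin, 2009.

[11] F. Li, C. G. Plaxton and V. B. Sinha, *Egalitarian resource sharing over multiple rounds*, arXiv:2106.02688 (2021).

[12] A. Shioura, N. V. Shakhlevich and V. A. Strusevich, *Machine speed scaling by adapting methods for convex optimization with submodular constraints*, Discussion Paper 2015-08, Tokyo Institute of Technology, 2015.

[13] F. F. Yao, A. J. Demers and S. Shenker, *A scheduling model for reduced CPU energy*, in Proceedings of the 36th IEEE Symposium on Foundations of Computer Science, 1995, pp. 374–382.
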